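# How many trajectories certify the gain of a nonlinear system? Sharp bounds for Taylor envelopes under a periodic worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor envelopes give guaranteed bounds on the gain of an unknown nonlinear system from input-state-velocity samples and a bound on the derivatives of order $k+1$. We ask how many trajectories must be measured until such a bound is within $\varepsilon$ of the true gain. We treat systems with $n\ge2$ states whose gain is attained on a nondegenerate periodic orbit inside the operation set. Experiments have bounded duration, may start at any state and may contain short input pulses. The noise is at most a small multiple of $\varepsilon$. An adaptive strategy then needs $O(\varepsilon^{-(n-1)/2})$ trajectories for $k=0$, $O(\log(1/\varepsilon))$ for $k=1$, and $O(\log\log(1/\varepsilon))$ for every $k\ge2$. No method improves these orders for smooth systems that are controllable along the orbit and have nonconstant storage on it, provided that the derivative bound is not tight and, for $k=1$, is large enough. The first two lower bounds hold for each such system, and the third for arbitrarily small perturbations of it.

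## I. Introduction

Dissipativity properties [2], such as a bound on the $\mathcal L_2$-gain, permit a controller design without a model. It is therefore attractive to certify them from measurements. For linear systems, one trajectory can suffice [3]. For nonlinear systems of unknown structure, finitely many trajectories leave the dynamics undetermined almost everywhere, and the number of experiments becomes the main obstacle.

For Lipschitz input-output maps, [4] certifies gains by covering the input space, which is very expensive [5]. The iterative scheme of [6] converges to the true value, but no rate is given. Martin and Allgöwer [1] instead enclose the vector field by set-memberships for Taylor polynomials (TPs) of order $k$. They suggest adding expansion points where the inference is most conservative, and they recommend finding a good $k$ by trial. This raises the question of the present article: *how does the order $k$ affect the number of trajectories needed for an accurate certificate?*

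Neighbouring results do not settle this. For optimal control with a Lipschitz input matrix, [7] bounds the error in terms of the fill distance of the data and observes numerically that samples near optimal trajectories are more useful. In [8], optimistic exploration is analyzed through regret under a statistical model. Lower bounds for estimating the whole vector field are given in [9]. In static global optimization, the difference between bounds of first, second and third order is known as the cluster problem [10], [11]. Moreover, [12] characterizes the cost of certified Lipschitz optimization, and [13] proves a doubly logarithmic lower bound for second-order methods. These static results guided our analysis, but they count point evaluations. A trajectory contains a continuum of evaluations, can react to them by feedback, and has to obey the unknown dynamics.

We determine the number of trajectories when the worst case is a nondegenerate periodic orbit (Assumption 3). Up to constants that depend on the system, the answer is as follows.

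| Order | Best experiments, chosen knowing the system | Best strategy for an unknown system |
|---|---|---|
| $k=0$ | $\varepsilon^{-(n-1)/2}$ | $\varepsilon^{-(n-1)/2}$ |
| $k=1$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
| $k\ge2$ | $1$ | $\log\log(1/\varepsilon)$ |

The upper bounds use state resets, input pulses and sufficiently small noise. They are attained by replaying the worst periodic trajectory of the current envelope on the plant, in the spirit of the iterative experiments of [14] for linear systems. The lower bounds apply to every method. They need the additional Assumption 13 and, for $k=1$, a large derivative bound. The doubly logarithmic one holds for small random perturbations of the given system. To our knowledge, these are the first matching bounds for this problem.

Section II fixes the notation. Section III presents the strategy and the upper bounds. Section IV contains the lower bounds and an example, and Section V concludes.

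## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B_r(\xi)$ for the closed ball around $\xi$. A set is *$h$-dense in* $A$ if it has a point within distance $h$ of each point of $A$. Integrals over a closed trajectory are written $\oint$. Differentiability on a compact set means differentiability on a neighbourhood.

The positive constants $c$ and $C$ may change from line to line. They may depend on the system and on the objects in the assumptions. They never depend on the accuracy, the noise level or the data. Dependence on a design parameter is shown by a subscript.

## III. Gain certification from experiments

### A. Problem setup

We consider the unknown system
$$\dot x=f(x,u),\qquad \xi=(x,u)\in\mathbb P=\mathbb X\times\mathbb U,\tag{1}$$
where $\mathbb X\subset\mathbb R^n$, $n\ge2$, and $\mathbb U\subset\mathbb R^{n_u}$ are compact and convex with nonempty interior. For polynomials $w$ and $\ell$ with $w\ge0$ on $\mathbb P$, let $s_\gamma=\gamma w-\ell$. The *gain* $\gamma(f)$ is the infimum of all $\gamma$ for which a continuous storage function $\lambda$ satisfies
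$$\lambda(x(t))\le\lambda(x(0))+\int_0^t s_\gamma(\xi(t'))\,\mathrm dt'$$
along all trajectories in $\mathbb P$. The choice $w=\|u\|^2$, $\ell=\|x\|^2$ gives the squared $\mathcal L_2$-gain studied in [1].

**Assumption 1** (Derivative bound). For known $k\ge0$ and $M$, $f$ belongs to the class $\mathcal F$ of $C^{k+1}$ maps whose components have all partial derivatives of order $k+1$ bounded by $M$ on $\mathbb P$.

**Definition 2** (Experiments and strategies). An *experiment* selects an initial state in $\operatorname{int}\mathbb X$ and applies a measurable input with values in $\mathbb U$ for at most one time unit. It stops at the latest when the state reaches $\partial\mathbb X$. It records arbitrarily many samples $(\xi_i,\nu_i)$ with $\|\nu_i-f(\xi_i)\|\le\eta$, where $\eta\ge0$ is known.

A *strategy* performs its $i$-th experiment during $[i-1,i)$, with the state regarded as frozen after a stop. It may use feedback and a random seed. It must be measurable and causal in the following sense. Fix the seed, let $\eta=0$, and let $Z$ be the set of states visited by the run on $f$ before time $t$. If $g=f$ on $Z\times\mathbb U$, then the runs on $f$ and $g$ have the same states on $[0,t]$.

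**Assumption 3** (Nondegenerate periodic worst case). There are $\gamma^*\in\mathbb R$, $V\in C^2(\mathbb X)$ and a $T$-periodic $C^1$ trajectory $\xi^*=(x^*,u^*)$ of (1) with image $\Gamma\subset\operatorname{int}\mathbb P$ such that $\dot x^*$ never vanishes, $x^*$ is injective on $[0,T)$, and $\oint w(\xi^*)>0$. The slack $\sigma=s_{\gamma^*}-\nabla V^Tf$ vanishes on $\Gamma$ and satisfies
$$\sigma(\xi)\ge c\,d(\xi)^2\quad\text{on }\mathbb P,\qquad d(\xi)=\operatorname{dist}(\xi,\mathcal O).\tag{2}$$
Here either

- (a) $\mathcal O=\Gamma$, or
- (b) $\mathcal O=\Gamma\cup\{0\}$, where $k\ge1$, $0\in\mathbb P$, $x^*$ avoids $0$, $w(0)=0$, $\nabla V(0)=0$, and $f(0)=0$ is known.

This is a form of strict dissipativity with respect to a periodic orbit, as used in economic model predictive control [15]. Case (b) admits the equilibrium that is typical of $\mathcal L_2$-gain problems. The function $V$ gives $\gamma(f)\le\gamma^*$, and $\oint s_{\gamma^*}(\xi^*)=0$ gives equality. The strategy knows none of $\gamma^*$, $V$, $\Gamma$ and $T$. From now on, $s=s_{\gamma^*}$.

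Let $\rho(x)$ be the distance from $x$ to the embedded $C^2$ curve $x^*$. Fix a tube $\mathbb T=\{\rho\le\rho_0\}\subset\operatorname{int}\mathbb X$, avoiding $0$ in case (b), on which the phase $\theta(x)\in\mathbb R/T\mathbb Z$ of the nearest point of $x^*$ is $C^1$. Since $\theta$ and $\xi^*$ are Lipschitz,
$$\rho(x)\le\|\xi-\xi^*(\theta(x))\|\le Cd(\xi)\quad\text{on }\mathbb T\times\mathbb U.\tag{3}$$
Outside $\mathbb T\times\mathbb U$, we have $d\ge c$ in case (a) and $d\ge c\|\xi\|$ in case (b). Hence
$$\|\nabla V\|+\|f\|+w\le Cd\quad\text{outside }\mathbb T\times\mathbb U.\tag{4}$$

### B. Accuracy of the Taylor envelope

Let $P^*_\omega$ be the TP of $f$ of order $k$ at $\omega$. Assumption 1 provides a known $R$ with $\|f(\xi)-P_\omega^*(\xi)\|\le R\|\xi-\omega\|^{k+1}$. For finitely many samples, let $\Sigma_\omega$ consist of all polynomial maps $P$ of degree at most $k$ with
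$$\|\nu_i-P(\xi_i)\|\le\eta+R\|\xi_i-\omega\|^{k+1}\quad\text{for all }i.$$
In case (b), we include $f(0)=0$ as a noise-free sample. With $\omega$ ranging over the sample locations, define
$$E(\xi)=\bigcap_\omega\ \bigcup_{P\in\Sigma_\omega}\mathcal B_{R\|\xi-\omega\|^{k+1}}(P(\xi)).$$
The *certified gain* $\hat\gamma$ is the infimum of all $\gamma$ for which some polynomial $\lambda$ satisfies
$$\nabla\lambda(x)^T\nu\le s_\gamma(\xi)\quad\text{for all }\xi\in\mathbb P,\ \nu\in E(\xi).\tag{5}$$
Since $f(\xi)\in E(\xi)$, we always have $\gamma(f)\le\hat\gamma$. Further samples increase neither $\hat\gamma$ nor the *width* $W(\xi)=\sup_{\nu\in E(\xi)}\|\nu-f(\xi)\|$.

For large enough $R$, our envelope contains the envelope $E'(f)$ of [1], formed with the sets $\bar\Sigma_\omega$ defined there. Our upper bounds therefore also hold for that envelope. The next lemma is the usual norming-set argument [16, Ch. 3].

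**Lemma 4** (Width). There is $\Lambda\ge1$ with the following property. Let $\omega$ be a sample location, let $h\le1/\Lambda$, and let the samples be $h$-dense in $\mathbb P\cap\mathcal B_{\Lambda h}(\omega)$. Then
$$W(\xi)\le C(h^{k+1}+\eta)\big(1+\|\xi-\omega\|/h\big)^{k+1}\quad\text{on }\mathbb P.$$
If $\omega=0$ in case (b), then also $W(\xi)\le C(h^k+\eta/h)\|\xi\|$ for $\|\xi\|\le h$.

*Proof.* For $r\le1$, convexity shows that $\mathbb P\cap\mathcal B_r(\omega)$ contains a ball of radius $cr$. Let $Q$ have degree at most $k$, and let $m$ be the supremum of $\|Q\|$ on $\mathbb P\cap\mathcal B_r(\omega)$. Scaling and equivalence of norms give $C_*\ge1$, independent of $r$ and $\omega$, with
$$\sup_{\mathcal B_{2r}(\omega)}\|DQ\|\le C_*m/r,\qquad\|Q(\xi)\|\le C_*m(1+\|\xi-\omega\|/r)^k.$$
Take $\Lambda=2C_*$, $r=\Lambda h$ and $Q=P-P^*_\omega$ with $P\in\Sigma_\omega$. At the samples in $\mathcal B_{2r}(\omega)$, we have $\|Q\|\le2\eta+2R(2r)^{k+1}$. Density gives $m\le2\eta+2R(2r)^{k+1}+m/2$, and hence $m\le C(h^{k+1}+\eta)$.

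Every $\nu\in E(\xi)$ satisfies $\|\nu-f(\xi)\|\le\|Q(\xi)\|+2R\|\xi-\omega\|^{k+1}$ for some such $Q$. This proves the first claim. The second follows from $Q(0)=0$ and the bound on $DQ$. ∎

The envelope need not be thin everywhere. It suffices that
$$W\le\beta\rho^2+\mu\ \text{ on }\mathbb T\times\mathbb U,\qquad W\le\beta d\ \text{ elsewhere}.\tag{6}$$

**Lemma 5** (Certificate). For sufficiently small $\beta>0$, condition (6) with $0<\mu\le\beta$ implies $\hat\gamma\le\gamma^*+C\mu$.

*Proof.* Let $\bar w=T^{-1}\oint w(\xi^*)$. The function $U_0(x)=\int_0^{\theta(x)}(w(\xi^*(t))-\bar w)\,\mathrm dt$ is $C^1$ on $\mathbb T$, and $w-\nabla U_0^Tf=\bar w$ on $\Gamma$. Mollifying and cutting off gives a smooth $U$, supported in $\mathbb T$, with $w-\nabla U^Tf\ge\bar w/2$ on $\Gamma$. By (3),
$$w-\nabla U^Tf\ge\bar w/2-Cd\ge\bar w/4-C'd^2\quad\text{on }\mathbb T\times\mathbb U.$$
Put $V_\epsilon=V+\epsilon U$ with $0<\epsilon\le1$. On $\mathbb T\times\mathbb U$, (2), (3) and (6) give
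$$s_{\gamma^*+\epsilon}-\nabla V_\epsilon^T\nu\ge(c-C\epsilon-C\beta)d^2+\epsilon\bar w/4-C\mu\quad\text{for }\nu\in E(\xi).$$
This is at least $\mu$ if $\epsilon$ is a large constant multiple of $\mu$ and $\beta$ is small. Elsewhere, (4) and (6) show that the left side is at least $(c-C\beta)d^2\ge cd^2/2$.

Approximate $V_\epsilon$ in $C^2(\mathbb X)$ by polynomials $\lambda$, keeping $\nabla\lambda(0)=0$ in case (b). The error $\nabla(\lambda-V_\epsilon)^T\nu$ is uniformly $o(1)$ on $\mathbb T\times\mathbb U$ and $o(1)\,d^2$ elsewhere. Thus (5) holds with $\gamma=\gamma^*+\epsilon$. ∎

The same condition lets us locate the unknown orbit. A *$K$-loop* is a curve $\hat\xi=(\hat x,\hat u):[0,\hat T]\to\mathbb P$, with $\hat x$ absolutely continuous and $\hat u$ measurable, such that
$$\dot{\hat x}\in E(\hat\xi)\ \text{a.e.},\qquad\hat x(0)=\hat x(\hat T),\qquad\hat T\le K,\qquad\oint w(\hat\xi)\ge1/K.$$
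Its *ratio* is $\oint\ell/\oint w$, and its *defect* is $\Delta=\|\dot{\hat x}-f(\hat\xi)\|$.

**Lemma 6** (Localization). Let (6) hold with $\beta$ sufficiently small and $0<\mu\le c_K$. Then every $K$-loop with ratio at least $\gamma^*-\mu$ satisfies, for some $t_0$ and $\delta=C_K\sqrt\mu$,
$$\oint\Delta\le\delta,\qquad\hat T\ge T-\delta,\qquad\|\hat x(t)-x^*(t+t_0)\|\le\delta\ \text{ on }[0,\hat T].\tag{7}$$

*Proof.* The ratio bound gives $\oint s\le CK\mu$. Since $\oint\nabla V^T\dot{\hat x}=0$, we obtain from (2)–(4) and (6) that
$$c\oint d^2\le\oint\sigma\le\oint s+\oint\|\nabla V\|\Delta\le CK\mu+C\beta\oint d^2.$$
Hence $\oint d^2\le CK\mu$. As $\Delta\le C(d+\mu)$, the Cauchy–Schwarz inequality gives $\oint(d+\Delta)\le C_K\sqrt\mu$.

By (4), the part of $\oint w$ collected outside the tube is at most $1/(2K)$ for small $\mu$. The loop therefore spends time at least $c/K$ in the tube. By (3), $\rho(\hat x)\le C_K\sqrt\mu$ at some instant.

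Inside the tube, $\|\dot{\hat x}-\dot x^*(\theta(\hat x))\|\le Cd+\Delta$. Moreover, $\nabla\rho^T\dot x^*(\theta)=0$ where $\rho>0$, and $\nabla\theta^T\dot x^*(\theta)=1+O(\rho)$. Consequently,
$$|\dot\rho|+|\dot\theta-1|\le C(d+\Delta)\quad\text{a.e.}$$
Thus the loop never leaves the tube, and $\rho$ and the variation of $\theta(\hat x(t))-t$ are at most $C_K\sqrt\mu$. The total increment of $\theta$ is a multiple of $T$, and it is positive because $\hat T\ge c/K$. This gives (7). ∎

We fix a $\beta$ for which Lemmas 5 and 6 hold.

### C. Adaptive experiment design

To measure the dynamics around a loop, we let the plant transport a small sphere of initial states along it.

**Definition 7** (Bundle). Let $K\in\mathbb N$ and $0<h\le r$. Divide $[0,\hat T]$ into $K$ equal slots. For a slot starting at $t_a$, choose $O((r/h)^{n-1})$ points that are $h$-dense in the sphere of radius $r$ around $\hat x(t_a)$. From each point, run an experiment that applies $\hat u$ over the slot, with the following modification.

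Partition the slot into intervals of length at most $h$. In each interval, step the input through a finite $h$-dense subset of $\mathbb U$ and take one sample per value. Make these pulses so short that their total duration is at most $h$. The resulting experiments form the *$(r,h)$-bundle* of the loop. An experiment whose initial state is not in $\operatorname{int}\mathbb X$ is left idle.

**Lemma 8** (Coverage). There are $A,C_0\ge1$, independent of $K$, with the following property. If a $K$-loop satisfies (7) with $\delta\le c_Kr$, and $h\le r\le c_K$, then the samples of its $(r,h)$-bundle are $C_0h$-dense in $\{\rho\le r/(4A)\}\times\mathbb U$.

*Proof.* Extend $f$ to $\mathbb R^n\times\mathbb U$ by projecting onto $\mathbb X$, and let $A$ be the exponential of its Lipschitz constant. Within a slot, let $\varphi_t$ be the flow from time $t_a$ to time $t$ under $\hat u$. Both $\varphi_t$ and $\varphi_t^{-1}$ are $A$-Lipschitz. By Grönwall's inequality, $m(t)=\varphi_t(\hat x(t_a))$ stays within $A\delta$ of $\hat x(t)$. The pulses displace a trajectory by at most $Ch$. In particular, all experiments stay in $\mathbb T$.

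Let $\rho(x)\le r/(4A)$. By (7), some slot contains a time $t_1$ with $\|x-m(t_1)\|\le r/(4A)+C\delta<r/A$. The slot has length at least $T/(2K)$, so the corresponding arc of $x^*$ has a diameter bounded below in terms of $K$. For small $r$, the slot therefore also contains a time $t_2$ with $\|x-m(t_2)\|>Ar$.

The continuous function $\|\varphi_t^{-1}(x)-\hat x(t_a)\|$ is below $r$ at $t_1$ and above $r$ at $t_2$. Hence $x=\varphi_t(z)$ for some $t$ and some $z$ on the sphere. The experiment that starts nearest to $z$ is within $Ch$ of $x$ throughout the interval containing $t$. Its pulses in that interval provide the required samples. ∎

**Algorithm 9** (Replay of the worst loop).

0.) Choose integers $K,L,1/h_0\ge2$. Sample a finite $h_0$-dense subset of $\mathbb P$, using one experiment per point. Set $j=0$.

1.) Select a $K$-loop of the current envelope whose ratio is within $h_j^{k+1}$ of the supremum over all $K$-loops. If there is no $K$-loop, stop.

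2.) Set $r_{j+1}=Lh_j^{(k+1)/2}$. Set $h_{j+1}=h_j/2$ if $k\le1$, and $h_{j+1}=h_j^{(k+1)/2}$ if $k\ge2$.

3.) Run the $(r_{j+1},h_{j+1})$-bundle of the loop, increase $j$ by one, and go to 1.).

The resulting number of experiments is governed by
$$N_k(\varepsilon)=\begin{cases}\varepsilon^{-(n-1)/2},&k=0,\\ \log(1/\varepsilon),&k=1,\\ \log\log(1/\varepsilon),&k\ge2.\end{cases}$$

**Theorem 10** (Upper bounds). There is a deterministic strategy, using only the known quantities of Section III-A, with the following property. For every $f$ satisfying Assumptions 1 and 3, there is $C$ such that, for all $0<\varepsilon\le1/C$ and $\eta\le\varepsilon/C$,
$$\gamma(f)\le\hat\gamma\le\gamma(f)+\varepsilon$$
holds after at most $CN_k(\varepsilon)$ experiments.

*Proof.* We first analyze Algorithm 9. Choose $K$ so large that $\xi^*$ is a $K$-loop, then $L$ large, and then $h_0$ small. Let $J$ be the first index with $h_J^{k+1}\le c\varepsilon$. We may assume $J\ge1$ and $\eta\le c\varepsilon$, so that $\eta\le h_j^{k+1}$ for $j<J$.

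Put $r_0=\infty$ and $\mu_j=C_1(h_j^{k+1}+\eta)$. The constant $C_1\ge1$ comes from Lemma 4 with mesh $C_0h_j$ and does not depend on $K$, $L$ or $h_0$. We claim that, after $j\le J$ bundles,
$$W\le\mu_j\quad\text{wherever }\rho\le r_j/(8A).\tag{8}$$

For $j=0$, this is Lemma 4. For small $h_0$, it gives the second part of (6) in case (a). In case (b), the two parts of Lemma 4 give $W\le Ch_0^k\|\xi\|$ on $\mathbb P$, with the same conclusion because $k\ge1$.

Suppose that (8) holds up to index $j$. For $x\in\mathbb T$, let $i\le j$ be the largest index with $\rho(x)\le r_i/(8A)$. If $i=j$, then $W\le\mu_j$. Otherwise,
$$W\le\mu_i\le2C_1r_{i+1}^2/L^2\le128C_1A^2\rho^2/L^2\le\beta\rho^2.$$
Thus (6) holds with $\mu=\mu_j$.

If $j<J$, the selected loop has ratio at least $\gamma^*-\mu_j$. Lemma 6 gives (7) with $\delta\le C_Kr_{j+1}/L$. For large $L$ and small $h_0$, Lemma 8 applies. Since $r_{j+1}/h_{j+1}\ge L$, we may also assume $(\Lambda+1)C_0h_{j+1}\le r_{j+1}/(8A)$. Lemma 4, applied at the sample nearest to the given point, now gives (8) for $j+1$.

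By induction, (6) holds with $\mu=\mu_J\le2C_1c\varepsilon$. For small $c$, Lemma 5 yields $\hat\gamma\le\gamma^*+\varepsilon$.

The $j$-th bundle has at most $CK(r_j/h_j)^{n-1}$ experiments. For $k=0$, we have $r_j/h_j=L\sqrt{2/h_j}$ and $h_J\ge c\varepsilon/2$, so the sum is $O(\varepsilon^{-(n-1)/2})$. For $k\ge1$, we have $r_j/h_j\le2L$ and $J=O(N_k(\varepsilon))$.

It remains to remove the choice of parameters. Enumerate all triples $(K,L,1/h_0)$ and run one copy of the algorithm for each, on its own data. Assign to the $i$-th copy the experiments whose number is an odd multiple of $2^{i-1}$. A copy with suitable parameters receives a fixed fraction of all experiments, and pooling the data cannot increase $\hat\gamma$. ∎

For $k\ge2$, the growth of $N_k$ comes only from the search for the orbit.

**Corollary 11** (Bounded number of well-chosen experiments). Let Assumptions 1 and 3 hold with $k\ge2$ and $\eta=0$. There is $N^*$ such that, for every $\varepsilon>0$, some $N^*$ experiments yield $\hat\gamma\le\gamma(f)+\varepsilon$.

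*Proof.* Take $K$ and $L$ as above. Perform step 0.) and the $(Lh,h)$-bundle of $\xi^*$ for a small $h$. The number of experiments is bounded independently of $h$. For $\xi\in\mathbb T\times\mathbb U$, apply Lemma 4 at the sample nearest to $(x^*(\theta(x)),u)$. Together with step 0.), this gives
$$W\le C\min\{h_0,h+\rho\}^{k+1}\le Ch_0^{k-1}(h+\rho)^2.$$
For a small fixed $h_0$, (6) holds with $\mu=\beta h^2$. Lemma 5 completes the proof. ∎

**Remark 12** (Computation). We bound the number of experiments, not the effort of finding the loops or the storage function. In case (a), the inequality in Lemma 5 is strict. If $\mathbb P$ is described by polynomial inequalities, it is a strict inequality on a compact basic semialgebraic set of variables $(\xi,\nu,(P_\omega)_\omega)$. After adding a redundant ball constraint, it has a sum of squares certificate by [17]. We do not analyze the further conservatism of fixed degrees or of the ellipsoidal approximation in [1].

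## IV. Lower bounds for arbitrary methods

In this section, $\eta=0$. Experiments that visit only the states in $Z\subset\mathbb X$ cannot distinguish systems that agree on $Z\times\mathbb U$. Hence every guaranteed upper bound on the gain is at least
$$\bar\gamma(f,Z)=\sup\{\gamma(g):g\in\mathcal F,\ g=f\text{ on }Z\times\mathbb U\}.$$
In case (b), we also require $g(0)=0$. Each $g$ may have its own storage function, so the following results are not tied to envelopes.

**Assumption 13** (Regularity for the lower bounds). In addition to Assumptions 1 and 3:

1. $f$, $V$ and $\xi^*$ are $C^\infty$.
2. $M>M_f$, where $M_f$ is the smallest derivative bound valid for $f$.
3. The linearization along $\xi^*$ is controllable on some bounded interval.
4. $V(x^*(t))$ is not constant.

Since $\frac{\mathrm d}{\mathrm dt}V(x^*)=s(\xi^*)$, we can shift time so that $s\le-s_0<0$ near $\xi^*(0)$. Slowing the system down there increases its gain.

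**Lemma 14** (Slowdown). Let $\xi$ be a closed trajectory of $g$ in $\mathbb P$ with $\oint w>0$. Let $\phi:\mathbb X\to[0,1/2]$ be smooth, with $s(\xi(t))\le-s_0$ whenever $\phi(x(t))>0$. If $s_0\oint\phi>\oint s$, then
$$\gamma((1-\phi)g)\ge\gamma^*+\frac{s_0\oint\phi-\oint s}{2\oint w}.$$

*Proof.* The same curve is a closed trajectory of $(1-\phi)g$ with time element $\mathrm dt/(1-\phi)$. Dissipativity with respect to $s_\gamma$ therefore requires
$$(\gamma-\gamma^*)\oint\frac w{1-\phi}\ge-\oint\frac s{1-\phi}\ge s_0\oint\phi-\oint s.$$
The claim follows from $1-\phi\ge1/2$. ∎

### A. Orders zero and one

**Theorem 15** (Lower bounds for all experiments). Let Assumption 13 hold. Suppose that $k=0$, or that $k=1$ and $M$ exceeds a threshold depending on the system. If $N$ experiments visit the set $Z$ and $\bar\gamma(f,Z)\le\gamma(f)+\varepsilon$ with $0<\varepsilon\le c$, then $N\ge cN_k(\varepsilon)$.

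*Proof.* By controllability and periodicity, there are $m\in\mathbb N$ and $n$ smooth input variations on $[0,mT]$ whose linearized terminal responses span $\mathbb R^n$. The implicit function theorem gives, for small $z\perp\dot x^*(0)$, trajectories $\xi_z$ that are smooth in $(t,z)$ and satisfy
$$x_z(0)=x_z(mT)=x^*(0)+z,\qquad\|\xi_z-\xi^*\|\le C\|z\|.$$
The smooth function $\sigma$ has interior minima on $\Gamma$. Hence $\oint s(\xi_z)=\oint\sigma(\xi_z)\le C\|z\|^2$.

Choose a cutoff $\chi$, equal to one near $x^*(0)$, such that $s(\xi_z(t))\le-s_0$ whenever $\chi(x_z(t))>0$ and $z$ is small. For small $t_0$ and $z_0$, the map $(t,z)\mapsto x_z(t)$ is bi-Lipschitz on $[0,t_0]\times\{\|z\|\le z_0\}$, and $\chi=1$ on its image. Let $S_r$ be the image of $[0,t_0]\times\{r/2\le\|z\|\le r\}$.

For $h\le1$, mollify the indicator of $\{\operatorname{dist}(\cdot,Z)\ge2h\}$ at radius $h$. The resulting function $\psi$ vanishes on $Z$ and equals one at distance at least $3h$ from $Z$. Put
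$$\phi=ah^{k+1}\chi\psi,\qquad a=c(M-M_f).$$
Then $\|\phi\|_{C^{k+1}}\le Ca$, so $(1-\phi)f\in\mathcal F$ by the product rule. For small $r$, define $h$ by
$$ah^{k+1}=C_2r^2\tag{9}$$
with a large $C_2$. Neither $C_2$ nor the constant in $a$ depends on $M$.

Suppose that some $x_z$ with $\|z\|\le r$ spends half of $[0,t_0]$ at distance at least $3h$ from $Z$. Then Lemma 14 gives $\bar\gamma(f,Z)\ge\gamma^*+cr^2$, which is impossible for $r\ge C\sqrt\varepsilon$. For such $r$, the $3h$-neighbourhood of $Z$ therefore covers a part of $S_r$ of volume at least $cr^{n-1}$.

Cut each measured state curve into arcs of length $h$ and one shorter remainder. The $3h$-neighbourhood of an arc has volume at most $Ch^n$. If it meets $S_r$, then the arc lies within $4h$ of $S_r$. Let $l_r$ be the total length travelled within $4h$ of $S_r$. There are at most $l_r/h+N$ such arcs, and so
$$l_r+Nh\ge c(r/h)^{n-1}.\tag{10}$$
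The total length of all experiments is at most $CN$.

For $k=0$, take $r=C\sqrt\varepsilon$. Then (9) and (10) give $N\ge c\varepsilon^{-(n-1)/2}$.

For $k=1$, the ratio $h/r=\sqrt{C_2/a}$ is constant, and it is small for large $M$. Take a geometric sequence of radii with ratio $1/4$, from a small constant down to $C\sqrt\varepsilon$. By the bi-Lipschitz property, the $4h$-neighbourhoods of the corresponding sets $S_r$ are disjoint. Summing (10) gives $CN\ge c\log(1/\varepsilon)$. ∎

**Remark 16** (Identification and number of samples). Any $N$ experiments leave a ball of radius $cN^{-1/(n-1)}$ unvisited. By a bump in this ball, as in [9], identifying $f$ uniformly to accuracy $\varepsilon$ takes at least $c\varepsilon^{-(n-1)/(k+1)}$ experiments. Certifying the gain is thus cheaper for every $k$.

The number of samples still grows polynomially. Let $Z$ consist of $S$ sampled states, and take $z=0$ and $h=c/S$ in the construction above. Then a bound that uses only the samples has error at least $cS^{-(k+1)}$.

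### B. Arbitrary order

For $k\ge2$, Corollary 11 excludes a growing lower bound that holds for all experiments. We must instead show that the orbit is hard to find. We will hide a sequence of small modifications on two separate arcs of the orbit. Each determines the position of the next one on the other arc, and travelling between the arcs takes time. Hiding information in a chain is a classical idea of oracle complexity [18]. The work here is to realize the chain by systems that all satisfy Assumption 3.

Choose smooth coordinates $(\theta,y)$ on $\mathbb T$, with $y\in\mathbb R^{n-1}$ and $x^*(t)=(t,0)$. They exist because the normal bundle of a circle in $\mathbb R^n$ is trivial. Put $v=u-u^*(\theta)$. For a system $g$ near $f$, with components $(g_\theta,g_y)$, define near $\Gamma$
$$F^g=g_y/g_\theta,\qquad G^g=s/g_\theta,\qquad H^g=G^g-p^TF^g.$$
An *extremal* of $g$ is a $T$-periodic function $e=(y_e,v_e,p_e,b_e)$ of $\theta$ that solves Pontryagin's equations
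$$y'=F^g,\qquad b'=G^g,\qquad p'=\partial_yH^g,\qquad0=\partial_vH^g.\tag{11}$$
The function
$$\sigma/f_\theta=G^f-\partial_\theta V-\partial_yV^TF^f\tag{12}$$
vanishes with its gradient on $\Gamma$. Thus $e^*=(0,0,\partial_yV(\theta,0),V(\theta,0))$ is an extremal of $f$. By (2), the Hessian of (12) in $(y,v)$ is positive definite on $\Gamma$. In particular, $\partial_v^2H^f$ is positive definite along $e^*$.

Let $q=\max\{k+1,5\}$. We call $(g,e)$ *$\kappa$-close* if $e$ is an extremal of $g$, $g=f$ outside $\mathbb T\times\mathbb U$, and $\|g-f\|_{C^q}+\|e-e^*\|_{C^3}\le\kappa$.

**Lemma 17** (Close extremals are worst cases). Let Assumption 13 hold, and let $(g,e)$ be $\kappa$-close with $\kappa$ small. Then $g$ satisfies Assumption 1 with bound $(M+M_f)/2$. It satisfies Assumption 3 with gain $\gamma^*$ and orbit $\{(\theta,y_e(\theta),v_e(\theta))\}$.

*Proof.* The first claim is immediate. For a fixed cutoff $\chi(y)$, equal to one near $0$ and supported in the tube, put
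$$\tilde V=V+\chi(y)\Big[b_e-V(\theta,y_e)+\big(p_e-\partial_yV(\theta,y_e)\big)^T(y-y_e)\Big].$$
Then $\|\tilde V-V\|_{C^3}\le C\kappa$. Along the extremal, $\tilde V=b_e$ and $\partial_y\tilde V=p_e$. Differentiating these identities and using (11) shows that
$$G^g-\partial_\theta\tilde V-\partial_y\tilde V^TF^g=(s-\nabla\tilde V^Tg)/g_\theta$$
vanishes there together with its $(y,v)$-gradient.

This function is $C^2$-close to (12). It is therefore uniformly strongly convex in $(y,v)$ on a fixed neighbourhood of $\Gamma$, which gives quadratic growth there. On the rest of $\mathbb T\times\mathbb U$, the slack stays bounded away from zero. Outside the tube it is unchanged. The remaining conditions of Assumption 3 persist by closeness. ∎

**Lemma 18** (Moving the orbit from a distance). Under Assumption 13, there are $\kappa,r_*>0$ and disjoint compact phase intervals $I_0,I_1$ of positive length near $0$ with the following property. Let $(g,e)$ be $\kappa$-close, let $r\le r_*$ and $[\vartheta-r,\vartheta+r]\subset I_i$, and suppose that $g=f$ on $D\times\mathbb U$ for the box
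$$D=\{|\theta-\vartheta|<r,\ \|y-y_e(\vartheta)\|<r\}.$$
Then, for each $a\in[0,r^{2q+4}]$, there is a system $g_a$ with an extremal $e_a=(y_a,v_a,p_a,b_a)$ such that

1. $g_a=g$ outside $D\times\mathbb U$;
2. $\|g_a-g\|_{C^q}+\|e_a-e\|_{C^3}\le r^2$;
3. $\|y_a(\theta)-y_{\tilde a}(\theta)\|\ge|a-\tilde a|/2$ for all $\theta\in I_{1-i}$ and all $a,\tilde a$.

*Proof.* Near $e^*$, the last equation of (11) determines $v$ as a function of $(\theta,y,p)$. Thus (11) is an ordinary differential equation in $(y,p,b)$. Its right side is bounded in $C^4$, uniformly in $g$.

At the midpoint of $I_{1-i}$, add $a$ to the first component of $y_e$. Solve the equation in both directions over the lifted interval $[\vartheta-r,\vartheta+T+r]$. The solution $\bar e_a$ satisfies $\|\bar e_a-e\|_{C^3}\le Ca$. The variational equation has uniformly bounded coefficients. If the intervals are short, the $a$-derivative of the first component of $y$ is therefore at least $1/2$ on $I_{1-i}$. This will give 3.

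For $|\theta-\vartheta|\le r/2$, the three curves $e(\theta)$, $\bar e_a(\theta)$ and $\bar e_a(\theta+T)$ satisfy $\|y-y_e(\vartheta)\|\le r/4$. There they solve the fixed smooth equation belonging to $f$. Hence they are bounded in $C^{q+1}$ and differ by at most $Ca$ in that norm. Join $\bar e_a(\theta+T)$ to $\bar e_a(\theta)$ by a smooth step within $|\theta-\vartheta|\le r/4$. This gives a periodic curve $e_a$ with $\|e_a-e\|_{C^{q+1}}\le Car^{-q-1}$ on the joining interval.

Along $e_a$, define the residuals
$$\zeta_y=y_a'-F^g,\quad\zeta_b=b_a'-G^g,\quad\zeta_p=p_a'-\partial_yH^g,\quad\zeta_v=-\partial_vH^g.$$
They are supported in the joining interval and have $C^q$ norm at most $Car^{-q-1}$. Choose a cutoff $\chi(y,v)$ with $\|\chi\|_{C^q}\le Cr^{-q}$ that equals one near this part of $e_a$. Let it be supported where $\|y-y_e(\vartheta)\|<r$ and $v$ is so small that $s\le-s_0$. Set
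$$\tilde F=F^g+\chi\zeta_y,\qquad\tilde G=G^g+\chi\big[\zeta_b+\zeta_p^T(y-y_a)+\zeta_v^T(v-v_a)\big].$$
By substitution, $e_a$ solves (11) for $(\tilde F,\tilde G)$.

On the support of the modification, $s$ and $\tilde G$ are bounded away from zero. We can therefore define $g_a$ there by its components $(s/\tilde G,\ \tilde Fs/\tilde G)$, and put $g_a=g$ elsewhere. Then $(F^{g_a},G^{g_a})=(\tilde F,\tilde G)$. Finally, the left side of 2. is at most $Car^{-2q-1}\le Cr^3\le r^2$. ∎

With fixed cutoff profiles, this construction is measurable in its arguments.

**Theorem 19** (Lower bound for all strategies). Let Assumption 13 hold, with any $k\ge0$, and let $\alpha\in(0,1)$. There are a constant $C_\alpha$ and a random system $g$ with the following properties.

- Every realization satisfies Assumptions 1 and 3 and $\|g-f\|_{C^{k+1}}\le\alpha$.
- For every strategy, with probability at least $1-\alpha$, the sets $Z_N$ visited by its first $N$ experiments on $g$ satisfy
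$$\bar\gamma(g,Z_N)\ge\gamma(g)+\exp(-\exp(C_\alpha N))\quad\text{for all }N\ge1.$$

*Proof.* We first construct $g$. Take a small $r_0$ and put $r_{j+1}=r_j^{2q+5}$. Choose disjoint intervals $J_j\subset I_{j\bmod2}$ of length $c2^{-j}\ge4r_j$. Independently, draw $\vartheta_j$ uniformly from the middle half of $J_j$ and $a_j$ uniformly from $[0,r_j^{2q+4}]$.

Start with $(g_0,e_0)=(f,e^*)$. Let $D_j$ be the box of radius $r_j$ around $e_j$ at phase $\vartheta_j$. The boxes have disjoint phase ranges, so $g_j=f$ on $D_j\times\mathbb U$. Lemma 18 with parameter $a_j$ defines $(g_{j+1},e_{j+1})$. Since $\sum_jr_j^2$ is small, all these pairs are $\kappa$-close and converge to a $\kappa$-close pair $(g,e)$. Moreover,
$$g=g_j\ \text{ outside }\bigcup_{i\ge j}D_i\times\mathbb U,\qquad\|e-e_j\|_{C^3}\le2r_j^2.\tag{13}$$
Lemma 17 gives the first assertion.

Next, we show that boxes are rarely found by accident. For $i>j$, let $\mathcal A_{ij}$ be the event that the run on $g_j$ meets $D_i$ during $[0,i)$. Condition on the seed and on all variables except $(a_{i-1},\vartheta_i)$. This fixes the run on $g_j$, whose states up to time $i$ are covered by $Ci/r_i$ balls of radius $r_i$.

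For $D_i$ to meet a given ball, $\vartheta_i$ must lie in a set of diameter $Cr_i$. For each $\vartheta_i$, property 3. of Lemma 18 confines $a_{i-1}$ to a set of diameter $Cr_i$. Therefore
$$\Pr(\mathcal A_{ij})\le\frac{Ci\,r_i}{2^{-i}r_{i-1}^{2q+4}}=Ci\,2^ir_{i-1}.$$
The sum over all $i>j$ is at most $\alpha$ for small $r_0$. From now on, assume that none of these events occurs.

The parts of the tube above $I_0$ and $I_1$ have positive distance, and all our systems have uniformly bounded speed. Choose $\tau$ with $1/\tau\in\mathbb N$ so small that, from any state, one of the two parts cannot be reached within time $\tau$ by any of these systems. We claim that
$$\text{during }[0,j\tau),\text{ the run on }g\text{ avoids all }D_i\text{ with }i\ge j.\tag{14}$$

This is trivial for $j=0$. Suppose that it holds for $j$. By (13) and causality, the runs on $g$, $g_j$ and $g_{j+1}$ agree on $[0,j\tau]$. There is no reset in $(j\tau,(j+1)\tau)$, and $D_j$ and $D_{j+1}$ lie above different intervals. Hence, for some $l\in\{j,j+1\}$, the run on $g_l$ avoids $D_l$ during $[0,(j+1)\tau)$. It also avoids every $D_i$ with $i>l$, because $\mathcal A_{il}$ does not occur and $(j+1)\tau\le i$. By (13) and causality, it coincides with the run on $g$ during that time. This proves (14) for $j+1$.

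Finally, take $j=N/\tau$. By (14), $Z_N$ misses $D_j$. Let $\phi$ be a bump supported in $D_j$ that equals $cr_j^{k+1}$ on the box of half the radius. For small $c$, we have $(1-\phi)g\in\mathcal F$. By (13), the worst-case orbit of $g$ spends time at least $cr_j$ in the smaller box. Along this orbit, $\oint s=0$, and $s\le-s_0$ in $D_j$. Lemma 14 yields
$$\bar\gamma(g,Z_N)\ge\gamma(g)+cr_j^{k+2}.$$
Since $r_j=r_0^{(2q+5)^{N/\tau}}$, the theorem follows. ∎

In particular, for every deterministic strategy there is one fixed system, arbitrarily close to $f$, on which it needs $c\log\log(1/\varepsilon)$ experiments for all small $\varepsilon$. Theorem 10 applies to that same system. Thus the bounds match, and orders above two can improve only the constant.

### C. Example: a nonlinearly damped oscillator

With $m(x)=x_1^2+2x_2^2-1$, consider on $\mathbb P=[-2,2]^3$ the system
$$\dot x_1=x_2-m(x)^2x_1,\qquad\dot x_2=-x_1-x_2+u-m(x)^2x_2,$$
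with $w=u^2$ and $\ell=x_1^2$. For $\gamma^*=4/3$ and $V=\frac43(x_1^2+x_1x_2+x_2^2)$, direct computation gives
$$\sigma=\tfrac43\big(u-\tfrac12x_1-x_2\big)^2+2m(x)^2V(x).$$
The slack vanishes exactly at the origin and on the trajectory
$$x_1^*=\cos(t/\sqrt2),\qquad x_2^*=-\sin(t/\sqrt2)/\sqrt2,\qquad u^*=\tfrac12x_1^*+x_2^*,$$
and it grows quadratically away from both. The linearization along this trajectory is the controllable linear part of the system, and $V(x^*)$ is not constant. Hence Assumption 13 holds in case (b) for every $k\ge1$ and $M>M_f$. The certified quantity is the square of the $\mathcal L_2$-gain $2/\sqrt3$ from $u$ to $x_1$.

Replacing $\ell$ by $x_1^2-m(x)^2$ adds $m(x)^2$ to the slack and gives case (a), which includes $k=0$. For $n>2$, append states $\dot x_i=-x_i+u_i$, and add $u_i^2$ to $w$ and $x_i^2$ to $V$. This adds the positive definite form $\frac43u_i^2-2x_iu_i+2x_i^2$ to the slack. All three regimes therefore occur in every dimension $n\ge2$.

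## V. Conclusions

For systems with a nondegenerate periodic worst case, we determined how the order of a Taylor envelope affects the number of trajectories needed to certify the gain. Under the stated assumptions, this number is polynomial in $1/\varepsilon$ for order zero, logarithmic for order one, and doubly logarithmic for all higher orders. Replaying the worst loop of the envelope attains each rate.

Our strategy relies on state resets and short input pulses. The corresponding rates for rate-limited inputs, and for worst cases at an equilibrium or on the boundary of the operation set, are not addressed here.
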